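# An Exact Limit on Componentwise Step Sizes in Temporal-Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsitsiklis and Van Roy proved that on-line TD(λ) with linear function approximation converges when all weights share one step size. We determine how far this requirement can be relaxed. Give each weight its own predetermined Robbins–Monro step size sequence, of bounded variation. For a discount factor α and for λ < 1, let

$$\kappa=\frac{\alpha(1-\lambda)}{1-\alpha^2\lambda},\qquad \rho^*=\frac{1+\sqrt{1-\kappa^2}}{1-\sqrt{1-\kappa^2}}.$$

If the step sizes are asymptotically within a factor $\rho^*$ of one another, the algorithm converges with probability 1, under the original assumptions on the chain and the basis functions. For every larger factor, we construct a finite chain, basis functions, and nonincreasing step sizes of order $1/t$ for which it diverges with probability 1, from almost every initial vector. For TD(0) with α = 0.99, the threshold is about 1.33, and a factor of 1.8 allows divergence with only two basis functions. If the factor may be any finite number, $O(1+\log(1/\kappa))$ basis functions suffice.

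## 1 Introduction

Temporal-difference learning (Sutton, 1988) has two classical convergence theories. The first concerns lookup tables and rests on a maximum norm contraction (Jaakkola et al., 1994; Tsitsiklis, 1994). It lets each entry of the table have its own step size sequence, unrelated to the others. The second, due to Tsitsiklis and Van Roy (1996), covers linear combinations of arbitrary basis functions, provided that states are sampled on-line. It requires one step size for all weights.

This restriction matters, because a separate step size for each weight is a common way to speed up learning (Kearney et al., 2018; Romoff et al., 2020). It also looks like an artifact of the proof. Multiplying the step sizes by different positive constants merely rescales the basis functions. Moreover, a stochastic gradient method tolerates any bounded fluctuation of the ratios, since a positively rescaled gradient is still a descent direction.

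Existing results do not say whether TD(λ) has the same tolerance. The theory of asynchronous stochastic approximation (Borkar, 1998) leads to a differential equation with a time-varying diagonal gain, whose stability has to be established separately or secured by balancing the step sizes. Sun et al. (2020) analyze adaptive TD(λ) with a scalar step size and a projection. Romoff et al. (2020) analyze a fixed diagonal preconditioner for lookup tables.

On the negative side, on-line linear TD can diverge when λ, or the weight given to an update, depends on the state (Ghiassian et al., 2017, reporting an example of Yu; Chelu et al., 2022). Antrobius and Zhang (2026) show that a fixed diagonal scaling can destabilize off-policy, average-reward differential TD. In all of these examples the averaged dynamics are governed by a fixed unstable matrix. That cannot happen in our setting. It is classical that switching among stable linear systems can cause instability (Liberzon, 2003), but this does not tell us which step sizes are safe for TD(λ).

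We prove the following.

1. TD(λ) converges whenever the step sizes are asymptotically within an explicit factor $\rho^*$ of one another. This factor depends only on α and λ. It does not depend on the chain, or on the number or conditioning of the basis functions.

2. For every α and every λ < 1, the factor $\rho^*$ cannot be increased. This remains true for finite chains, and when each step size sequence separately satisfies the assumption of Tsitsiklis and Van Roy.

3. As α approaches 1, examples with two basis functions come asymptotically within a factor of two of the exact margin $\rho^*-1$.

4. When the ratio may be large, logarithmically many basis functions suffice for divergence as α approaches 0 or λ approaches 1.

Section 2 defines the algorithm and Section 3 explains the threshold informally. Section 4 states the main theorem. Section 5 contains the deterministic part of its proof and Section 6 the probabilistic part. Sections 7 and 8 give the examples with few basis functions, and Section 9 concludes.

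## 2 Definition of the Algorithm

Let $i_t$ be a Markov chain on a finite or countable set $S$, with transition matrix $P$ and invariant distribution $\mu$. Let $g(i,j)$ be the transition costs, and fix $\alpha\in(0,1)$ and $\lambda\in[0,1]$. We write $D=\mathrm{diag}(\mu)$, and $L_2(S,D)$ for the space of functions that are square integrable under $\mu$. The basis functions $\phi_1,\dots,\phi_K$ are the rows of a matrix $\Phi$, whose $i$th column is $\phi(i)$. A prime denotes transposition, $x^*$ is the conjugate transpose of a complex vector $x$, and $\mathrm i$ is the imaginary unit.

The temporal differences and eligibility vectors are the usual ones:

$$d_t=g(i_t,i_{t+1})+\alpha\phi'(i_{t+1})r_t-\phi'(i_t)r_t,\qquad z_t=\alpha\lambda z_{t-1}+\phi(i_t),\qquad z_{-1}=0.$$

The only change to TD(λ) is that the step size is a diagonal matrix:

$$r_{t+1}=r_t+\Gamma_t d_tz_t,\qquad \Gamma_t=\mathrm{diag}\big(\gamma_t(1),\dots,\gamma_t(K)\big).\tag{1}$$

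The process $X_t=(i_t,i_{t+1},z_t)$ is Markov. For $X=(i,j,z)$, put

$$M(X)=z\big(\phi(i)-\alpha\phi(j)\big)',\qquad b(X)=z\,g(i,j),$$

so that $d_tz_t=b(X_t)-M(X_t)r_t$. By Lemmas 6 and 7 of Tsitsiklis and Van Roy (1996), the steady-state means are

$$M=\Phi D(I-\alpha\lambda P)^{-1}(I-\alpha P)\Phi',\qquad b=\Phi D(I-\alpha\lambda P)^{-1}\bar g,\tag{2}$$

where $\bar g(i)=\sum_jp_{ij}g(i,j)$. Our $M$ is their $-A$. Ordinary TD(λ) converges to $r^*=M^{-1}b$.

## 3 Understanding the Role of the Step Sizes

This section is informal, and the proofs do not depend on its arguments. If $\Gamma_t$ is a small scalar times a slowly varying diagonal matrix $G$, the error $r_t-r^*$ should track a solution of

$$\dot x(\tau)=-G(\tau)Mx(\tau).\tag{3}$$

When $G$ is constant, $x'G^{-1}x$ decreases. When $M$ is symmetric, as it is for λ = 1, $x'Mx$ decreases however $G$ varies. Trouble therefore requires both a varying $G$ and an asymmetric $M$.

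We will see that the asymmetry of $M$ is limited by the angle $\omega=\arcsin\kappa$. Suppose that $M$ is a rotation of the plane by $\omega$. A symmetric matrix with eigenvalues $1\pm\delta$ can turn a vector by a further $\arcsin\delta$. The two angles add up to more than $\pi/2$, so that the motion points outward, exactly when $\delta>\cos\omega$. This suggests the critical ratio $(1+\cos\omega)/(1-\cos\omega)$.

Neither direction of the theorem follows from this picture. A general $M$ can be so badly conditioned that an arbitrarily small $\delta$ makes the Euclidean norm increase. To prove convergence we need another Lyapunov function, which we obtain in the frequency domain.

In the other direction, a diagonal matrix hardly turns a vector that is near a coordinate axis, and a rotating vector keeps crossing the axes. To remove this loss we arrange many weights around a circle and let the error be a traveling wave. Its profile changes sign abruptly and approximates a function that is barely square integrable.

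## 4 Main Result

Our first assumption concerns the chain and the basis functions.

**Assumption 1** *(a) The invariant distribution $\mu$ is unique and positive, and the transition costs have a finite second moment in steady state. The basis functions are linearly independent elements of $L_2(S,D)$.*

*(b) The function*

$$w(X)=1+\|M(X)\|+\|b(X)\|+\sum_{t=0}^\infty\Big(\big\|E[M(X_t)\mid X_0=X]-M\big\|+\big\|E[b(X_t)\mid X_0=X]-b\big\|\Big)$$

*satisfies $\sup_tE[w(X_t)^4\mid i_0]<\infty$ for every initial state $i_0$.*

This is implied by Assumptions 1–3 of Tsitsiklis and Van Roy (1996). Part (b) follows from conditions (e)–(g) of their Theorem 2, which they verify in their Section 6. For a finite, irreducible, aperiodic chain, part (b) is automatic. In fact $w(X_t)$ is then bounded, because $z_t$ is bounded and the chain mixes geometrically.

**Assumption 2** *For each $k$, the step sizes $\gamma_t(k)$ are positive and predetermined, and*

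$$\sum_t\gamma_t(k)=\infty,\qquad\sum_t\gamma_t^2(k)<\infty,\qquad\sum_t|\gamma_{t+1}(k)-\gamma_t(k)|<\infty.$$

The last condition holds for every nonincreasing positive sequence.

All of our negative results have the following form.

**Definition** *Given α and λ, a* counterexample of ratio ρ *consists of a finite chain with positive transition probabilities, linearly independent basis functions, and a smooth periodic diagonal matrix $G(\tau)$ with diagonal entries in $[1,\rho]$, with the following property. For every positive nonincreasing sequence $\gamma_t$ with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, and every sufficiently small $a>0$, the step sizes*

$$\Gamma_t=a\gamma_tG(\tau_t),\qquad\tau_t=a(\gamma_0+\dots+\gamma_{t-1}),\tag{4}$$

*are such that:*

*(i) Assumption 2 holds, and if $\gamma_t=1/(t+1)$ then every sequence $\gamma_t(k)$ is nonincreasing.*

*(ii) For every cost function, every initial state, and Lebesgue-almost every $r_0$, we have $\|r_t\|\to\infty$ with probability 1.*

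Define $\omega\in[0,\pi/2)$ and $\rho^*$ by

$$\sin\omega=\kappa=\frac{\alpha(1-\lambda)}{1-\alpha^2\lambda},\qquad\rho^*=\frac{1+\cos\omega}{1-\cos\omega}=\cot^2\frac\omega2,$$

with $\rho^*=\infty$ when λ = 1.

**Theorem 1** *Let $1\le\rho<\infty$.*

*(a) Suppose that $\rho\le\rho^*$, that Assumptions 1 and 2 hold, and that*

$$\limsup_{t\to\infty}\ \frac{\max_k\gamma_t(k)}{\min_k\gamma_t(k)}\le\rho.\tag{5}$$

*Then $r_t$ converges to $r^*$ with probability 1. If the chain is finite, irreducible, and aperiodic, $\Gamma_t$ may also be a function of $i_0,\dots,i_t$, provided that (5) and the other conditions of Assumption 2 hold with probability 1.*

*(b) If $\rho>\rho^*$, there is a counterexample of ratio ρ.*

For TD(0), the threshold is about 2.55 at α = 0.9, 1.33 at α = 0.99, and 1.09 at α = 0.999. For fixed λ < 1 and $\alpha\uparrow1$,

$$\rho^*-1\sim\sqrt{8(1-\alpha)\frac{1+\lambda}{1-\lambda}}.$$

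Since basis functions can be rescaled, it is enough for (5) to hold after each sequence $\gamma_t(k)$ is multiplied by a positive constant. The theorem thus limits how much the ratios may fluctuate. Note also that, for 0 < λ < 1, κ is smaller than the contraction factor $\alpha(1-\lambda)/(1-\alpha\lambda)$ in the original analysis. Using that factor would give too small a threshold.

The closest methods come from control theory. Part (a) uses the circle criterion (Zames, 1966). What we add is a frequency bound that is uniform over all TD(λ) matrices, and an argument for the endpoint $\rho=\rho^*$. The circle criterion is generally conservative for real, memoryless, diagonal gains. Converses to related tests use perturbations with memory (Megretski and Treil, 1993; Shamma, 1994), or multivariable nonlinearities acting on many copies of the system (Kharitenko and Scherer, 2022). A step size schedule is neither. Part (b) shows that the criterion is nevertheless exact over the class of TD(λ) problems.

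## 5 Preliminaries

For $0\le\theta<\pi/2$, we say that a real square matrix $M$ has *angle at most* θ if, for every nonzero complex vector $x$, the number $x^*Mx$ is nonzero and $|\arg x^*Mx|\le\theta$. Such a matrix satisfies $x'Mx>0$ for real $x\ne0$, and its eigenvalues have positive real parts. It has *angle less than* ω if it has angle at most θ for some $\theta<\omega$.

The first two lemmas identify the TD(λ) matrices, apart from boundary cases. Both use the identity

$$B(\zeta):=\frac{1-\alpha\zeta}{1-\beta\zeta}=\frac{1-\alpha\beta}{1-\beta^2}\Big(1-\kappa\,\frac{\zeta-\beta}{1-\beta\zeta}\Big),\qquad\beta=\alpha\lambda,\tag{6}$$

which follows from $\kappa=(\alpha-\beta)/(1-\alpha\beta)$.

**Lemma 1** *Under Assumption 1(a), the matrix $M$ in (2) has angle at most ω.*

**Proof:** We work in complex $L_2(S,D)$, where $\|PJ\|_D\le\|J\|_D$ by Jensen's inequality. Since

$$\|(I-\beta P)J\|_D^2-\|(P-\beta I)J\|_D^2=(1-\beta^2)\big(\|J\|_D^2-\|PJ\|_D^2\big)\ge0,$$

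the operator $(P-\beta I)(I-\beta P)^{-1}$ has norm at most 1. For $x\neq0$, let $J=\Phi'x\ne0$. By (6), $x^*Mx=\langle J,B(P)J\rangle_D$ is a positive multiple of $1-\kappa u$ for some $|u|\le1$. Its argument is at most $\arcsin\kappa$ in absolute value. **q.e.d.**

**Lemma 2** *Let λ < 1. Every real $K\times K$ matrix $M$ of angle less than ω has the form (2), for some finite chain with positive transition probabilities and $K$ linearly independent basis functions.*

**Proof:** Let $M$ have angle at most $\theta<\omega$. The map $\zeta\mapsto(\zeta-\beta)/(1-\beta\zeta)$ takes the unit circle onto itself, so by (6), $\arg B$ attains the value ω on that circle. By continuity, there are $\epsilon\in(0,1)$ and a nonreal $m$th root of unity ζ such that $B_0=B((1-\epsilon)\zeta)$ has argument in $(\theta,\pi/2)$.

Take $S=\{1,\dots,K\}\times\mathbb Z_m$. From $(l,j)$, the chain moves to $(l,j+1)$ with probability $1-\epsilon$, and otherwise to a uniformly chosen state. Then μ is uniform. Let $\chi_l$ equal $\sqrt K\zeta^j$ at the states $(l,j)$ and zero elsewhere. The $2K$ functions $\chi_l,\bar\chi_l$ are orthonormal and have mean zero, and $B(P)\chi_l=B_0\chi_l$.

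Let $M_s$ and $M_a$ be the symmetric and antisymmetric parts of $M$, and put

$$H=\frac{M_s}{\mathrm{Re}\,B_0}-\mathrm i\,\frac{M_a}{\mathrm{Im}\,B_0}.$$

This matrix is Hermitian, and the entrywise real part of $B_0H$ is $M$. It is positive definite because $\arg B_0>\theta$ gives

$$x^*Hx=\frac{\mathrm{Re}\,x^*Mx}{\mathrm{Re}\,B_0}+\frac{\mathrm{Im}\,x^*Mx}{\mathrm{Im}\,B_0}>0,\qquad x\ne0.$$

Write $H=C^*C$ and define $\phi_k=\sqrt2\,\mathrm{Re}\sum_lC_{lk}\chi_l$. By orthonormality,

$$\langle\phi_j,B(P)\phi_k\rangle_D=\mathrm{Re}(B_0H_{jk})=M_{jk}.$$

The $\phi_k$ are linearly independent because $M$ is nonsingular. **q.e.d.**

We next prove that (3) is stable up to and including the threshold. We use the following case of the Kalman–Yakubovich–Popov lemma (Rantzer, 1996, Theorem 1, with the identity as input matrix).

*Let $A$ and $C$ be real $K\times K$ matrices. Suppose that $A$ has no eigenvalue on the imaginary axis and that $\|C(\mathrm i\nu I-A)^{-1}\|\le1$ for all real ν. Then there is a real symmetric $W$ such that $2x'W(Ax+u)+\|Cx\|^2-\|u\|^2\le0$ for all real $x,u$.*

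Let $\mathcal G_\delta$ be the set of diagonal matrices with diagonal entries in $[1-\delta,1+\delta]$.

**Lemma 3** *Let $M$ have angle at most ω, and let $\delta\in(0,1)$ satisfy $\delta\le\cos\omega$. There are $c,C>0$ such that, for every measurable $G(\cdot)$ with values in $\mathcal G_\delta$, every solution of (3) satisfies $\|x(\tau)\|\le Ce^{-c\tau}\|x(0)\|$ for $\tau\ge0$.*

**Proof:** Let $x\ne0$ be complex, and put $y=Mx$, $u=\mathrm i\nu x+y$, and $\theta=\arg x^*y$. Since $e^{\mathrm i\theta}y^*x$ is real,

$$\|y\|\,\|u\|\ge\mathrm{Re}\big(e^{\mathrm i\theta}y^*u\big)=\cos\theta\,\|y\|^2\ge\delta\|y\|^2.$$

Thus $\|\delta M(\mathrm i\nu I+M)^{-1}\|\le1$. Apply the quoted result with $A=-M$ and $C=\delta M$. Taking $u=0$ gives $WM+M'W\succeq\delta^2M'M\succ0$, so $W$ is positive definite by Lyapunov's theorem. Taking $u=Wx$ gives $2x'WMx\ge\|Wx\|^2+\delta^2\|Mx\|^2$. Hence, for all real $x,u$,

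$$2x'W(-Mx+u)\le-\|u-Wx\|^2-\sum_k\big(\delta^2(Mx)_k^2-u_k^2\big).\tag{7}$$

The solutions in question are exactly the absolutely continuous functions with $\dot x=-Mx+u$ and $|u_k|\le\delta|(Mx)_k|$ almost everywhere. By (7), $x'Wx$ is nonincreasing along each of them.

Suppose that $x'Wx=1$ throughout $[0,1]$. Then (7) forces $u=Wx$ and $u_k^2=\delta^2(Mx)_k^2$ almost everywhere on that interval. So $x$ agrees there with the analytic function $\hat x(\tau)=e^{(W-M)\tau}x(0)$. By analyticity, $\hat x'W\hat x=1$ for all τ, and there are constant signs $s_k$ with $(W\hat x)_k=s_k\delta(M\hat x)_k$ for all τ. It follows that $\hat x$ solves (3) with the constant matrix $G=\mathrm{diag}(1-s_k\delta)$. But then $\hat x'G^{-1}\hat x$ has derivative $-2\hat x'M\hat x$, so $\hat x$ tends to zero. This is a contradiction.

The solutions on $[0,1]$ with $x(0)'Wx(0)=1$ are uniformly bounded and uniformly Lipschitz. They form a closed set under uniform convergence, since the constraint on $u$ can be written as

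$$\Big|x_k(\tau_2)-x_k(\tau_1)+\int_{\tau_1}^{\tau_2}(Mx)_k\,d\tau\Big|\le\delta\int_{\tau_1}^{\tau_2}|(Mx)_k|\,d\tau,\qquad\tau_1<\tau_2.$$

The set is therefore compact, and the maximum of $x(1)'Wx(1)$ over it is less than 1. Iterating this bound proves the lemma. **q.e.d.**

For the stochastic argument we need a smooth Lyapunov function. We obtain one by taking the Moreau envelope of a squared norm, a device used in stochastic approximation by Chen et al. (2020).

**Lemma 4** *Under the hypotheses of Lemma 3, there are $c_1>0$ and a function $V$ with a Lipschitz gradient such that $V(0)=0$ and*

$$V(x)\ge c_1\|x\|^2,\qquad\nabla V(x)'GMx\ge2c_1\|x\|^2,\qquad x\in\mathbb R^K,\ G\in\mathcal G_\delta.$$

**Proof:** Let $|y|$ be the supremum of $e^{c\tau}\|x(\tau)\|$ over $\tau\ge0$ and over the solutions in Lemma 3 with $x(0)=y$. It is a supremum of seminorms, and it satisfies

$$\|y\|\le|y|\le C\|y\|,\qquad|e^{-\tau GM}y|\le e^{-c\tau}|y|\quad(G\in\mathcal G_\delta).$$

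Let $f(y)=|y|^2/2$ and let $p$ be a subgradient of $f$ at $y$. Then $\|p\|\le C^2\|y\|$ and $p'(e^{-\tau GM}y-y)\le(e^{-2c\tau}-1)f(y)$. Dividing by τ and letting $\tau\downarrow0$ gives $p'GMy\ge c\|y\|^2$.

Define $V(x)=\min_y\{f(y)+\|x-y\|^2/(2\epsilon)\}$. Then $V(0)=0$ and $V(x)\ge\|x\|^2/(2+2\epsilon)$. The gradient of $V$ is Lipschitz and equals $p=(x-y)/\epsilon$, which is a subgradient of $f$ at the minimizer $y$. Since $x=y+\epsilon p$,

$$p'GMx\ge\big(c-2\epsilon\|M\|C^4\big)\|y\|^2,\qquad\|x\|\le(1+\epsilon C^2)\|y\|.$$

A small enough ε gives the result. **q.e.d.**

We now turn to the traveling wave. For a $2\pi$-periodic function $y$, scalar or vector valued, let $\hat y(n)$ be the coefficient of $e^{\mathrm ins}$ in its Fourier series, and put

$$c_n(y,v)=\hat y(n)^*\hat v(n).$$

The next lemma says that positive diagonal gains can shift the phase of every frequency of a suitable signal by the same amount, and can also make $c_0$ negative. The power function in its first step is the classical near-extremal function for inequalities between conjugate functions (Pichorides, 1972).

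**Lemma 5** *Let $\omega>0$ and $R>\cot(\omega/2)$. There are $\psi\in(\pi/2-\omega,\pi/2)$, an integer $N$, trigonometric polynomials $y,v:\mathbb R\to\mathbb R^{N+1}$ of degree at most $N$, and a smooth $2\pi$-periodic diagonal matrix $H(s)$ with diagonal entries in $[1/R,R]$, such that $v(s)=H(s)y(s)$ and*

$$c_0(y,v)<0,\qquad e^{-\mathrm i\psi}c_n(y,v)>0\quad(1\le n\le N).$$

**Proof:** *Step 1: a singular scalar solution.* The quantity

$$R_0=\frac{\sin(\varphi+\psi/2)}{\sin(\varphi-\psi/2)}$$

equals $\cot(\omega/2)$ at $\varphi=\pi/4$, $\psi=\pi/2-\omega$. We can therefore choose $\psi\in(\pi/2-\omega,\pi/2)$ and $\varphi\in(\psi/2,\pi/4)$ with $1<R_0<R$. Put $p=2\varphi/\pi<1/2$ and, for $|\zeta|<1$,

$$F(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^p=\exp\Big(2p\Big(\zeta+\frac{\zeta^3}3+\frac{\zeta^5}5+\cdots\Big)\Big)=\sum_{n\ge0}a_n\zeta^n.$$

Then $a_0=1$ and every $a_n$ is positive. For $0<|s|<\pi$, the modulus of $F$ on the radius ending at $e^{\mathrm is}$ is at most a constant times $|s|^{-p}$. So the boundary function is square integrable, with Fourier series $\sum a_ne^{\mathrm ins}$. It equals $|\cot(s/2)|^pe^{\pm\mathrm i\varphi}$, where the sign is that of $s$. Let

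$$\tilde y(s)=\mathrm{Im}\big(e^{-\mathrm i\psi/2}F(e^{\mathrm is})\big),\qquad\tilde v(s)=\mathrm{Im}\big(e^{\mathrm i\psi/2}F(e^{\mathrm is})\big).$$

Then $\tilde v=\tilde h\tilde y$, where $\tilde h$ equals $R_0$ on $(0,\pi)$ and $1/R_0$ on $(-\pi,0)$. Furthermore,

$$c_0(\tilde y,\tilde v)=-\sin^2(\psi/2),\qquad c_n(\tilde y,\tilde v)=e^{\mathrm i\psi}a_n^2/4\quad(n\ge1).$$

*Step 2: truncation.* Let $y_0$ and $h_0$ be Fejér means of $\tilde y$ and $\tilde h$, and put $v_0=h_0y_0$. The function $h_0$ takes values in $[1/R,R]$. As the order of the means grows, $y_0\to\tilde y$ in $L_2$, and $h_0\to\tilde h$ boundedly and almost everywhere. Hence $v_0\to\tilde v$ in $L_2$. By Parseval's identity and the Cauchy–Schwarz inequality, the defects

$$\Delta_n=c_n(\tilde y,\tilde v)-c_n(y_0,v_0)$$

satisfy $\sum_{n\ge0}|\Delta_n|\to0$. Put $\eta=(R-1)/(R+1)$, and fix the order so that

$$\frac4{\eta^2}\sum_{n\ge0}|\Delta_n|<\sin^2(\psi/2).\tag{8}$$

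Let $N\ge1$ bound the degrees of $y_0$ and $v_0$.

*Step 3: exact repair.* For each $n=1,\dots,N$, add the component

$$y_n(s)=\frac{2\sqrt{|\Delta_n|}}\eta\,(1+\eta\cos ns),\qquad h_n(s)=\frac{1+\eta\cos(ns+\arg\Delta_n)}{1+\eta\cos ns},\qquad v_n=h_ny_n,$$

with the convention $\arg0=0$. The gain $h_n$ takes values in $[1/R,R]$. We have $c_n(y_n,v_n)=\Delta_n$ and $c_0(y_n,v_n)=4|\Delta_n|/\eta^2$, and this component contributes nothing at other positive frequencies.

Let $y=(y_0,\dots,y_N)$, $v=(v_0,\dots,v_N)$, and $H=\mathrm{diag}(h_0,\dots,h_N)$. Since $c_n$ is additive over components, $c_n(y,v)=e^{\mathrm i\psi}a_n^2/4$ for $1\le n\le N$. By (8), $c_0(y,v)<0$. **q.e.d.**

If $G$ has period $T$, the *monodromy matrix* of (3) is the map $x(0)\mapsto x(T)$. We call $(M,G)$ an *unstable pair of ratio* ρ if the following hold:

- $M$ has angle less than ω.
- $G$ is smooth, periodic, and diagonal, with diagonal entries in $[c,c\rho]$ for some $c>0$.
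- The monodromy matrix has spectral radius greater than 1.

Moving a scalar factor from $G$ to $M$, we can always arrange that $c=1$.

**Lemma 6** *If $\rho>\rho^*$, there is an unstable pair of ratio ρ.*

**Proof:** Apply Lemma 5 with $R=\sqrt\rho$. For $\sigma>0$, let $f$ be the real trigonometric polynomial with $\hat f(n)=\hat v(n)/(\mathrm in-\sigma)$, so that $df/ds-\sigma f=v$. We have

$$\hat y(n)^*\hat f(n)=\frac{c_n(y,v)}{\mathrm in-\sigma}.$$

This number is positive for $n=0$. For $1\le n\le N$ it is nonzero, and its argument tends to $\psi-\pi/2\in(-\omega,0)$ as $\sigma\downarrow0$. Fix σ so small that the angles $\theta_n=\arg\big(\hat f(n)^*\hat y(n)\big)$ satisfy $|\theta_n|<\omega$ for $0\le n\le N$.

Put $u_n=e^{-\mathrm i\theta_n}\hat y(n)$, so that $u_n^*\hat f(n)>0$, and define

$$M_n=e^{\mathrm i\theta_n}\Big(\frac{u_nu_n^*}{u_n^*\hat f(n)}+I-\frac{\hat f(n)\hat f(n)^*}{\|\hat f(n)\|^2}\Big),\qquad M_{-n}=\overline{M_n}.$$

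The matrix in parentheses is Hermitian and positive definite. The matrix $M_0$ is real, and $M_n\hat f(n)=\hat y(n)$ for $|n|\le N$.

Let $s_j=2\pi j/(2N+1)$ for $j=0,\dots,2N$. The space $(\mathbb C^{N+1})^{2N+1}$ is the orthogonal sum, over $|n|\le N$, of the subspaces of vectors $(e^{\mathrm ins_j}\xi)_j$ with $\xi\in\mathbb C^{N+1}$. Define $M$ by

$$M\,(e^{\mathrm ins_j}\xi)_j=(e^{\mathrm ins_j}M_n\xi)_j.$$

This map commutes with complex conjugation, so it is a real matrix. For $x\ne0$, the number $x^*Mx$ is a nontrivial nonnegative combination of the numbers $e^{\pm\mathrm i\theta_n}$. Thus $M$ has angle less than ω.

Finally, let

$$x(\tau)=e^{\sigma\tau}\big(f(s_j-\tau)\big)_j,\qquad G(\tau)=\mathrm{diag}\big(H(s_0-\tau),\dots,H(s_{2N}-\tau)\big).$$

Then $Mx(\tau)=e^{\sigma\tau}(y(s_j-\tau))_j$, and

$$\dot x(\tau)=-e^{\sigma\tau}\big(v(s_j-\tau)\big)_j=-G(\tau)Mx(\tau).$$

Since $\hat f(0)\ne0$, we have $x(0)\ne0$. Since $x(2\pi)=e^{2\pi\sigma}x(0)$, the monodromy matrix has an eigenvalue greater than 1. **q.e.d.**

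The last tool we need is the theorem of Robbins and Siegmund (1971).

*Let $V_t,U_t,\beta_t$ be finite nonnegative random variables adapted to a filtration $\mathcal F_t$, with $E[V_{t+1}\mid\mathcal F_t]\le V_t-U_t+\beta_t(1+V_t)$. If $\sum\beta_t<\infty$ with probability 1, then $V_t$ has a finite limit and $\sum U_t<\infty$, with probability 1.*

## 6 Proof of Theorem 1

Fix the initial state, and let $\mathcal F_t$ be the σ-field generated by $i_0,\dots,i_t$. The letter $C$ denotes constants that may change from line to line. We handle the Markov noise by the Poisson equation method (Benveniste et al., 1990).

**Part (a).** Choose $\delta\in(0,1)$ with $(\rho-1)/(\rho+1)\le\delta\le\cos\omega$, and take $V$ from Lemmas 1 and 4. Let $\bar\gamma_t$ be the average of the largest and smallest step sizes at time $t$. By (5), the distance from $\Gamma_t/\bar\gamma_t$ to $\mathcal G_\delta$ tends to zero. Since $\|\nabla V(x)\|\le C\|x\|$, for all large $t$ we have

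$$\nabla V(x)'\Gamma_tMx\ge c_1\bar\gamma_t\|x\|^2\qquad\text{for all }x.\tag{9}$$

With $e_t=r_t-r^*$, the algorithm reads $e_{t+1}=e_t+\Gamma_t(-Me_t+\xi_t(e_t))$, where

$$\xi_t(e)=\big(b(X_t)-b\big)-\big(M(X_t)-M\big)(e+r^*).$$

For $t\ge1$ and deterministic $e$, define $Y_t(e)=\sum_{s\ge t}E[\xi_s(e)\mid\mathcal F_t]$. By the Markov property, $Y_t$ is an affine map whose coefficients are bounded by $Cw(X_{t-1})$. By dominated convergence,

$$m_t=\xi_t(e_t)+Y_{t+1}(e_t)-Y_t(e_t)$$

satisfies $E[m_t\mid\mathcal F_t]=0$. Put $x_t=e_t+\Gamma_{t-1}Y_t(e_t)$. Direct substitution gives

$$x_{t+1}=x_t-\Gamma_tMx_t+\Gamma_tm_t+\eta_t,$$

where

$$\eta_t=\Gamma_tM\Gamma_{t-1}Y_t(e_t)+(\Gamma_t-\Gamma_{t-1})Y_t(e_t)+\Gamma_t\big(Y_{t+1}(e_{t+1})-Y_{t+1}(e_t)\big).$$

Let $w_t=w(X_{t-1})+w(X_t)$ and $\epsilon_t=\|\Gamma_{t-1}\|^2+\|\Gamma_t\|^2+\|\Gamma_t-\Gamma_{t-1}\|$. Then

$$\|m_t\|\le Cw_t(1+\|e_t\|),\qquad\|\eta_t\|\le C\epsilon_tw_t^2(1+\|e_t\|).$$

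Since $\nabla V$ is Lipschitz and $\Gamma_t$ is $\mathcal F_t$-measurable,

$$E[V(x_{t+1})\mid\mathcal F_t]\le V(x_t)-\nabla V(x_t)'\Gamma_tMx_t+C(\epsilon_t+\epsilon_t^2)\,E[w_t^4\mid\mathcal F_t]\,\big(1+\|e_t\|^2+\|x_t\|^2\big).\tag{10}$$

The series $\sum\epsilon_tw_t^4$ and $\sum\epsilon_tE[w_t^4\mid\mathcal F_t]$ converge with probability 1. For predetermined step sizes, this holds because they have finite expectations. For history-dependent step sizes on a finite chain, it holds because $w_t$ is bounded. In particular $\|\Gamma_{t-1}\|w_t\to0$, and so

$$\|x_t-e_t\|=o(1)\,(1+\|e_t\|).\tag{11}$$

It follows that $\|e_t\|\le1+2\|x_t\|$ for all large $t$.

Let $\beta_t$ be the least nonnegative number for which

$$E[V(x_{t+1})\mid\mathcal F_t]\le V(x_t)-c_1\bar\gamma_t\|x_t\|^2+\beta_t\big(1+V(x_t)\big).$$

It is finite and $\mathcal F_t$-measurable. By (9)–(11), with probability 1 we have $\beta_t\le C\epsilon_tE[w_t^4\mid\mathcal F_t]$ for all large $t$, so $\sum\beta_t<\infty$. The Robbins–Siegmund theorem shows that $V(x_t)$ converges and that $\sum\bar\gamma_t\|x_t\|^2<\infty$. Since $\sum\bar\gamma_t=\infty$, the limit of $V(x_t)$ is zero. Thus $x_t\to0$, and $e_t\to0$ by (11). This proves part (a).

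**Part (b).** This follows from Lemma 6 and the next lemma, which we will use again in Sections 7 and 8.

**Lemma 7** *An unstable pair of ratio ρ and dimension $K$ yields a counterexample of ratio ρ with $K$ basis functions.*

**Proof:** Normalize $G$ to have diagonal entries in $[1,\rho]$. Realize $M$ by Lemma 2, and define the step sizes by (4).

We have $\|\Gamma_{t+1}-\Gamma_t\|\le C(\gamma_t-\gamma_{t+1}+\gamma_t^2)$, so Assumption 2 holds. Let $\Lambda$ be a Lipschitz constant for the functions $\log G_{kk}$. If $\gamma_t=1/(t+1)$ and $a\Lambda\le1/2$, then

$$\log\frac{\gamma_{t+1}(k)}{\gamma_t(k)}\le-\log\Big(1+\frac1{t+1}\Big)+\frac{a\Lambda}{t+1}\le0.$$

This proves (i).

For (ii), note that $M(X_t)$ is bounded, and take $a$ so small that $\|\Gamma_tM(X_t)\|\le1/2$ always. Then the products

$$L_{t,s}=\big(I-\Gamma_{t-1}M(X_{t-1})\big)\cdots\big(I-\Gamma_sM(X_s)\big)$$

are invertible. Also, $r_t$ equals $L_{t,0}r_0$ plus a term that does not depend on $r_0$.

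*Step 1: the noise series converges.* The matrices $Q_t=\sum_{s\ge t}E[M(X_s)-M\mid\mathcal F_t]$ are bounded, and

$$M(X_t)-M=\big(M(X_t)-M+Q_{t+1}-Q_t\big)+(Q_t-Q_{t+1}).$$

The first term is a bounded martingale difference. Martingale convergence for this term and summation by parts for the second show that $\sum_t\Gamma_t(M(X_t)-M)$ converges with probability 1. Fix a trajectory on which it does.

*Step 2: the products over one period converge.* Let $T$ be the period of $G$, let $Z(\tau)$ be the fundamental matrix of (3), and put $\Psi=Z(T)$. Let $t_n$ be the first $t$ with $\tau_t\ge nT$. For $t_n\le t\le t_{n+1}$,

$$L_{t,t_n}=I-\sum_{s=t_n}^{t-1}\Gamma_sM(X_s)L_{s,t_n}.$$

On these windows the sums of the step sizes are bounded uniformly in $n$, and hence so are the norm and the total variation of $L_{s,t_n}$. By Step 1 and summation by parts, replacing $M(X_s)$ by $M$ changes the right-hand side by $o(1)$ as $n\to\infty$, uniformly over the window. The matrices $Z(\tau_t-nT)$ satisfy the resulting equation up to $o(1)$ as well, since for them the sum is a Riemann sum with vanishing mesh. The discrete Gronwall inequality now gives $L_{t_{n+1},t_n}\to\Psi$.

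*Step 3: the products grow.* Choose $1<q_1<q_2$ below the spectral radius of Ψ, such that no eigenvalue has modulus in $[q_1,q_2]$. There is a Ψ-invariant splitting $x=x^++x^-$, with a nontrivial first summand, and there are norms on the two summands, such that

$$|\Psi x^+|\ge q_2|x^+|,\qquad|\Psi x^-|\le q_1|x^-|.$$

Let $q=(q_1+q_2)/2$. For all large $n$, the matrix $L_{t_{n+1},t_n}$ maps the cone $|x^-|\le|x^+|$ into itself and multiplies $|x^+|$ there by at least $q$. The earlier factors are invertible. Hence $\|L_{t_n,0}\|\ge cq^n$ for some $c>0$ that depends on the trajectory.

*Step 4: almost every initial vector diverges.* The set of $r_0$ with $\|r_{t_n}\|\le q^{n/2}$ lies in a slab of width at most $2q^{-n/2}/c$. By the Borel–Cantelli lemma for Lebesgue measure on any ball, almost every $r_0$ lies in only finitely many of these sets. Running the recursion backward through a window gives $\|r_{t_n}\|\le C(1+\|r_t\|)$ for $t_n\le t\le t_{n+1}$. So $\|r_t\|\to\infty$ for almost every $r_0$, on almost every trajectory. Fubini's theorem gives (ii). **q.e.d.**

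## 7 The Case of Two Basis Functions

The construction of Lemma 6 uses many basis functions when ρ is close to $\rho^*$. In terms of $\delta=(\rho-1)/(\rho+1)$, the exact threshold is $\delta=\cos\omega$. With two basis functions we lose at most a factor of two.

**Theorem 2** *If $(\rho-1)/(\rho+1)>2\cos\omega$, there is a counterexample of ratio ρ with two basis functions.*

**Proof:** Choose $\theta\in(0,\omega)$ with $\delta>2\cos\theta$. Then $\sin\theta>\sqrt3/2$. Identify $\mathbb R^2$ with $\mathbb C$, and let $M$ be multiplication by $e^{-\mathrm i\theta}$. As a real matrix it is normal with eigenvalues $e^{\pm\mathrm i\theta}$, so it has angle at most θ.

For $G=\mathrm{diag}(1+h,1-h)$, the vector $y=Mx$ obeys $\dot y=-e^{-\mathrm i\theta}(y+h\bar y)$. Write $y=e^{\ell+\mathrm i\varphi}$ and $\xi=2\varphi+\theta$, and choose $h=-\delta\cos\xi$. The equation becomes

$$\dot\varphi=\sin\theta-\frac\delta2\sin2\xi,\qquad\dot\ell=\frac\delta2-\cos\theta+\frac\delta2\cos2\xi.$$

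Fix a solution of the first equation. Its right-hand side is positive, so φ advances by $2\pi$ in some time $T$, and $h$ is a smooth function of time with period $T$. Differentiating the first equation gives $\ddot\varphi=-2\delta\dot\varphi\cos2\xi$. Hence

$$\dot\ell=\frac\delta2-\cos\theta-\frac14\,\frac{d}{d\tau}\log\dot\varphi.$$

The last term integrates to zero over a period, so $y(T)=e^{(\delta/2-\cos\theta)T}y(0)$. Thus $(M,G)$ is an unstable pair of ratio ρ, and Lemma 7 applies. **q.e.d.**

For TD(0) with α = 0.99, the hypothesis holds for every $\rho\ge1.79$.

## 8 The Case of Nearly Symmetric Dynamics

When α is small or λ is close to 1, the angle ω is small and TD(λ) is close to a gradient method. Divergence then requires a ratio of order at least $1/\omega^2$, by Theorem 1(a). It does not require many basis functions. The proof borrows the folding construction with which Ben-Tal and Nemirovski (2001) approximate a disc by the projection of a polyhedron with few facets.

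**Theorem 3** *For every $\alpha\in(0,1)$ and $\lambda\in[0,1)$, there is a counterexample of some finite ratio with at most $2\log_2(\pi/\omega)+1$ basis functions.*

**Proof:** Let $n$ be the least integer with $\pi/2^n<\omega$, so that $n\ge2$. Fix $\theta\in(\pi/2^n,\omega)$, and put $K=2n-1$, $m=2^{n-1}$, and $a_j=\pi/2^j$. Then $K\le2\log_2(\pi/\omega)+1$.

*Step 1: $K$ hyperplanes that determine $m$ equally spaced lines.* Write a point of $\mathbb R^{n+1}$ as $u=(p_0,q_1,\dots,q_{n-1})$, with $p_0\in\mathbb C$ and $q_j\in\mathbb R$. For $1\le j<n$, define $p_j=\mathrm{Re}(e^{-\mathrm ia_j}p_{j-1})+\mathrm iq_j$. Let $L$ be the $K\times(n+1)$ matrix whose rows are the real linear functionals

$$q_j\mp\mathrm{Im}(e^{-\mathrm ia_j}p_{j-1})\quad(1\le j<n),\qquad\mathrm{Im}(e^{-\mathrm ia_n}p_{n-1}).$$

A *block* consists of the last row together with one of the two rows for each $j<n$. The chosen row for $j$ vanishes when $p_j$ equals $e^{-\mathrm ia_j}p_{j-1}$ or its conjugate, according to the sign. These conditions determine the $q_j$ from $p_0$. The last row vanishes when $p_{n-1}\in e^{\mathrm ia_n}\mathbb R$.

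The kernel of a block is therefore a line, on which $p_0$ has argument $a_1\pm a_2\pm\dots\pm a_n$ modulo π. In particular, the $n$ rows of a block are linearly independent. All sign patterns occur, and they give all the odd multiples of $\pi/2^n$ in $(0,\pi)$.

Number the blocks $L_1,\dots,L_m$ so that the kernel of $L_l$ is spanned by a vector $u_l$ with $p_0=e^{\mathrm i(2l-1)\pi/2^n}$. Put $L_{m+1}=L_1$ and $u_{m+1}=-u_1$. Consecutive arguments then differ by $\pi/m$. Since the lines are distinct, $L$ is injective.

*Step 2: relaxing the blocks in turn.* Let $Q$ be the real matrix that multiplies $p_0$ by $e^{-\mathrm i\theta}$ and each $q_j$ by a number $\epsilon>0$. It has angle at most θ. Put $U=(Q')^{-1}L'$ and $M_0=U'QU=LU$. If $\dot x=-GM_0x$, then $u=Ux$ satisfies $\dot u=-UGLu$.

Let $G$ be the zero-one diagonal matrix that selects block $l$, and let $U_l=(Q')^{-1}L_l'$. Then $\dot u=-U_lL_lu$. The vector $L_lu$ tends to zero, because $L_lU_l=U_l'QU_l$ has a positive definite symmetric part. The quantity $(Qu_l)'u$ is conserved, because $U_l'Qu_l=L_lu_l=0$. Hence the flow converges to the projection

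$$u\mapsto\frac{(Qu_l)'u}{(Qu_l)'u_l}\,u_l.$$

This projection sends $u_{l-1}$ to $u_l$ multiplied by

$$\frac{\cos(\pi/m-\theta)+O(\epsilon)}{\cos\theta+O(\epsilon)}.$$

Since $\theta>\pi/(2m)$, this factor exceeds 1 for small ε. The composition of the projections for $l=2,\dots,m+1$ thus has $u_1$ as an eigenvector, with an eigenvalue below $-1$.

Now let $G$ cycle through the blocks, spending a long but finite time on each. The monodromy matrix for $u$ still has spectral radius greater than 1. Since $U$ is onto, its eigenvalues are also eigenvalues of the monodromy matrix for $x$.

*Step 3: perturbation.* Replace $M_0$ by $M_0+\epsilon_1I$ with $\epsilon_1>0$, which has angle at most θ. Replace $G$ by a smooth periodic diagonal matrix with strictly positive diagonal entries that is close to it in $L_1$ over one period. The monodromy matrix depends continuously on these changes, by Gronwall's inequality. If they are small enough, we obtain an unstable pair of finite ratio, and Lemma 7 applies. **q.e.d.**

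## 9 Conclusions

The common step size in the theorem of Tsitsiklis and Van Roy can be replaced by componentwise step sizes that lie within a factor $\rho^*$ of one another, and no larger factor will do. Among the TD(λ) methods, only TD(1) tolerates every bounded ratio on every problem.

In our examples the states are sampled on-line and the matrix $-M$ is negative definite. The step sizes ignore the data, and freezing their ratios at any moment would restore convergence. Divergence comes entirely from the variation of the ratios over time.

Several questions remain. We have not determined the exact threshold for a fixed number of basis functions, and we do not claim that Theorems 2 and 3 are optimal. Our divergent schedules exist at every admissible nonincreasing rate of decay, but we have shown them to be monotone only at the rate $1/t$. Finally, they are fixed in advance. They show that bounding the ratios by a number above $\rho^*$ does not by itself guarantee convergence, but they do not show that any particular adaptive rule diverges.
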